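# Polynomial Lower Bounds on Replenishment in Recursive Importance Sampling for Misspecified Matérn Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive importance samplers carry a weighted sample through a sequence of partial posterior distributions and replenish it when its quality deteriorates. For regular i.i.d. models, Barreto and Hooten (2025) showed that exponentially spaced replenishment times prevent degeneration, even under misspecification, and they asked how the method behaves in geostatistical models. We show that their guarantee does not extend to these models. We consider the exact likelihood of a Matérn model with a nugget and smoothness $\nu$, fitted to $n$ noisy observations at uniform random locations in $[0,1]^D$. The true field has smoothness $\nu_0\neq\nu$, with $0<\nu_0<\nu+D/2$. The prior is regular and confines the nugget, range, and regression coefficients to compact sets. Almost surely, even with perfect replenishment, every schedule that keeps the quality above a fixed threshold needs at least an explicit constant times $n^{D/(4\nu_0+2D)}$ replenishments. When the range and regression coefficients are held fixed, the constant is sharp and optimal replenishment times grow polynomially.

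*Keywords:* Bayesian, Gaussian Process, Effective Sample Size, Infill Asymptotics, Sequential Monte Carlo

## 1 Introduction

Many algorithms fit Bayesian models to large data sets by introducing the observations in stages. Sequential Monte Carlo samplers (Chopin, 2002; Del Moral et al., 2006) and recursive Bayesian methods (Hooten et al., 2021) use each partial posterior distribution as a proposal for a later one. The weight updates are easy to parallelize, but the sample eventually degenerates and must be replenished. Each replenishment revisits all the data used so far, so the replenishment times determine the cost.

Chopin (2002) observed that these times can grow geometrically in regular models. Barreto and Hooten (2025) built on this in their recursive adaptive importance sampling with optimal replenishment (RAISOR). For i.i.d. models, possibly misspecified, they found the limiting distribution of the sample quality under an exponential schedule. Such a schedule has $O(\log n)$ steps, and its total cost per sample is of the order of one evaluation of the full likelihood.

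Their main application is a Matérn geostatistical model with fixed smoothness, which their theorem does not cover. They leave this case open. They also argue informally that dependence should slow degeneration when uncertainty is properly accounted for, because dependent observations are partly redundant.

We show that the answer depends on the smoothness, which is rarely known in practice. Under the assumptions of Section 3.1, a wrong smoothness makes exponential schedules degenerate and forces a polynomial number of replenishments. The lower bound holds even for schedules chosen after seeing all the data. With the range and regression coefficients fixed, we determine the optimal number of replenishments, including its constant. For example, fitting smoothness $3/2$ to a planar field with exponential covariance then requires a number of order $n^{1/3}$.

The cause is a drift in the scale parameter of the field. It is known that scale estimates drift under smoothness misspecification. This has been studied for splines (Wahba, 1985), in the white noise model (Szabó et al., 2013), and for noiseless Matérn data (Karvonen et al., 2020; Karvonen and Bachoc, 2021). Jin et al. (2021) give first-order asymptotics of Gaussian process marginal likelihoods and learning curves under power-law spectra. Counting replenishments requires finer information. We need the change in the posterior over short blocks of observations, to within a fraction of its standard deviation, simultaneously for all blocks.

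On the computational side, Marion et al. (2018) showed in a regression example that adding data can produce unexpectedly large steps in $L_2$ distance. Yoo et al. (2026) study powered partial posteriors as more robust proposals. We know of no earlier lower bound on the number of replenishments in a geostatistical model.

Section 2 describes the sampler and the model, and Section 3 states the results. Section 4 evaluates the bound in an example, and Section 5 discusses its scope. All proofs are in Appendix A.

## 2 Methods

### 2.1 Sample Quality

We write $[\theta\mid y_{1:n}]$ for the posterior distribution given the first $n$ observations and their locations. The quality of a proposal $P$ for a target $P'$ is
$$Q(P'\mid P)=\Big\{\int (dP'/dP)^2\,dP\Big\}^{-1},$$
with $Q=0$ if $P'$ is not absolutely continuous with respect to $P$. This is the population version of the relative effective sample size. For $k\le n$, let $Q(n\mid k)$ be the quality of $[\theta\mid y_{1:k}]$ for the target $[\theta\mid y_{1:n}]$. By the Cauchy–Schwarz inequality, every set $\mathcal E$ satisfies
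$$Q(P'\mid P)\,P'(\mathcal E)^2\le P(\mathcal E).\tag{1}$$

For a regular, correctly specified i.i.d. model with one parameter, Theorem 3.1 of Barreto and Hooten (2025) states that, if $k/n\to\alpha\in(0,1)$, then
$$Q(n\mid k)\overset{d}{\to}Q_\alpha(z):=\{\alpha(2-\alpha)\}^{1/2}\exp\Big\{-\frac{1-\alpha}{2-\alpha}z^2\Big\},\qquad z\sim\text{Normal}(0,1).\tag{2}$$
Their limit remains positive with several parameters and under misspecification.

### 2.2 Replenishment Schedules

As in their analysis, we assume perfect replenishment: a replenishment at sample size $k$ draws exactly from $[\theta\mid y_{1:k}]$. Fix an initial sample size $n_1$ and a threshold $q\in(0,1)$.

A *$q$-schedule* is a sequence $n_1<\dots<n_J=n$ in which every step either satisfies $Q(n_{j+1}\mid n_j)\ge q$ or adds a single observation. The second option ensures that such schedules exist. A schedule may depend on all the data. If evaluating the likelihood of $n$ observations costs $n^p$, with $p\ge1$, the cost of the schedule is $\sum_j n_j^p$.

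The *threshold schedule* moves from $n_j$ to the last sample size before $Q(\cdot\mid n_j)$ first falls below $q$. It always adds at least one observation, and it stops at $n$.

### 2.3 Geostatistical Model

Define the Matérn spectral density and kernel by
$$a_{\nu,\kappa}(\omega)=(\kappa^2+|\omega|^2)^{-\nu-D/2},\qquad K_{\nu,\kappa}(s,\tilde s)=(2\pi)^{-D}\int_{\mathbb R^D} a_{\nu,\kappa}(\omega)\,e^{\mathrm i\omega^\top(s-\tilde s)}\,d\omega .$$
For fixed $\nu>0$, the fitted model is
$$y_{1:n}\mid\theta\sim\text{Normal}_n\big(\mathbf X\beta,\;v(\mathbf I_n+e^{\eta}\mathbf K_n)\big),\qquad \theta=(\eta,v,\xi),\quad \xi=(\beta,\kappa).\tag{3}$$
Here $\mathbf K_n$ has entries $K_{\nu,\kappa}(s_i,s_j)$, and $\mathbf X$ has rows $x(s_i)^\top$ for a vector $x$ of smooth functions on $\mathbb R^D$. The parameter $v$ is the nugget variance, and $\eta$ is the log scale of the field relative to the nugget.

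Model (3) is a reparametrization of the model of Barreto and Hooten (2025), and $Q$ is invariant under reparametrization. In their notation, $v=\sigma^2\tau^2$, $\kappa=\sqrt{2\nu}/\phi$, and $\tau^2=\{1+e^\eta K_{\nu,\kappa}(s,s)\}^{-1}$.

## 3 Theory

### 3.1 Notation and Assumptions

**Data.** We observe $y_i=x(s_i)^\top\beta_0+g(s_i)+\varepsilon_i$. The locations $s_i$ are i.i.d. uniform on $\mathcal S=[0,1]^D$, and the errors $\varepsilon_i$ are i.i.d. $\text{Normal}(0,v_0)$. The field $g$ is centered Gaussian with covariance $v_0\rho_0K_{\nu_0,\kappa_0}$, where $v_0,\rho_0,\kappa_0>0$. The locations, errors, and field are independent. Throughout,
$$0<\nu_0<\nu+D/2 .$$

**Prior.** The prior of $\xi$ is any distribution on a compact set on which $\kappa>0$. We say that $\xi$ is *fixed* if this prior is a point mass, not necessarily at the true value.

Given $\xi$, the prior $\Pi_\xi$ of $(\eta,v)$ has a density on $\mathbb R\times[v_-,v_+]$, where $0<v_-<v_0<v_+<\infty$. We assume that this density is at most $Ce^{-c|\eta|}$ and has a Lipschitz logarithm, with constants that do not depend on $\xi$.

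The prior of Barreto and Hooten (2025) satisfies these conditions once $v$ and $\xi$ are restricted to compact sets. Indeed, its conditional density is proportional to $(\tau^2)^{1+\alpha_1/2}(1-\tau^2)v^{-1-\alpha_1/2}e^{-\alpha_2\tau^2/(2v)}$, where $\alpha_1,\alpha_2$ are their hyperparameters.

**Constants.** Let
$$\delta=\frac{D}{2\nu+D},\quad \gamma=\frac{2\nu_0}{2\nu+D},\quad \zeta=\frac{D}{2\nu_0+D},\quad b=\frac{2(\nu-\nu_0)}{2\nu_0+D},\quad c_t=\frac{\mathrm{vol}_D}{(2\pi)^D}\,\frac{\pi\delta}{\sin\pi t},$$
where $\mathrm{vol}_D$ is the volume of the unit ball. Note that $\delta,\gamma,\zeta\in(0,1)$. Define $\eta_n$, $\mathcal I_n$, and $\Lambda(n)$ by
$$ne^{\eta_n}=\Big\{\frac{\rho_0c_\gamma\gamma\, n}{c_\delta(1-\delta)}\Big\}^{1/(\gamma+\delta)},\qquad \mathcal I_n=\frac{(\gamma+\delta)(1-\delta)c_\delta}{2}\,(ne^{\eta_n})^\delta,\qquad \Lambda(n)=\frac{4|\nu-\nu_0|}{D}\sqrt{\mathcal I_n}.\tag{4}$$
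Thus $\eta_n=\eta_1+b\log n$, $\mathcal I_n=\mathcal I_1n^\zeta$, and $\Lambda(n)=\Lambda(1)\,n^{\zeta/2}$.

### 3.2 Convergence Result

The first theorem replaces (2) when the smoothness is wrong.

**Theorem 3.1.** *Under the assumptions of Section 3.1, let $\nu_0\ne\nu$. The following hold almost surely.*

*(i) We have*
$$\limsup_{k\to\infty}\ \sup_{n\ge k}\Big[Q(n\mid k)-\exp\big\{-(\Lambda(n)-\Lambda(k))^2\big\}\Big]\le0 .$$

*(ii) If $\xi$ is fixed, then*
$$\lim_{k\to\infty}\ \sup_{n\ge k}\Big|Q(n\mid k)-\exp\big\{-(\Lambda(n)-\Lambda(k))^2\big\}\Big|=0 .$$

*(iii) For every $\alpha\in(0,1)$ there is $c>0$ such that $Q(n\mid k)\le\exp(-ck^\zeta)$ for all large $k$ and all $n\ge k/\alpha$.*

The idea is as follows. Given $\xi$, the posterior of $\eta$ is approximately normal, with variance $1/\mathcal I_n$ and center near $\eta_n$. The center moves by about $b\log2$ whenever the sample size doubles, while the variance tends to zero. The function $\Lambda(n)=\int_0^n\sqrt{\mathcal I_t}\,|d\eta_t|$ measures the distance traveled in posterior standard deviations. A normal proposal whose target has moved by $\mu$ standard deviations has quality $e^{-\mu^2}$.

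### 3.3 Optimal Replenishment

Part (iii) rules out exponential schedules. The uniformity in parts (i) and (ii) lets us treat all schedules at once. Define
$$N_q(n)=\frac{\Lambda(n)}{\sqrt{\log(1/q)}}=\frac{4|\nu-\nu_0|}{D}\sqrt{\frac{\mathcal I_1}{\log(1/q)}}\;n^{D/(4\nu_0+2D)} .$$

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the following hold almost surely as $n\to\infty$.*

*(i) Uniformly over $q$-schedules ending at $n$,*
$$J\ge\{1-o(1)\}\,N_q(n),\qquad \sum_jn_j^p\ge\{1-o(1)\}\,\frac{\zeta}{2p+\zeta}\,N_q(n)\,n^p .$$

*(ii) If $\xi$ is fixed, the threshold schedule attains both bounds asymptotically. In this case, the deterministic times $n_j=\lceil N_q^{-1}(j)\rceil$, which are of order $j^{2+4\nu_0/D}$, satisfy $Q(n_{j+1}\mid n_j)\to q$.*

*(iii) Suppose that a collection of arbitrary proposals contains, for every $k\in\{n_1,\dots,n\}$, a member of quality at least $q$ for $[\theta\mid y_{1:k}]$. For all large $n$, every such collection has at least $q\Lambda(n)/7$ members.*

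The cost therefore exceeds the $O(n^p)$ cost of the i.i.d. case by a power of $n$. This power depends only on $\nu_0$ and $D$, and the size of the error $\nu-\nu_0$ affects only the constant.

Part (iii) does not assume perfect replenishment. If quality must be maintained at every sample size, then heavy-tailed, powered, and mixture proposals cannot reduce the exponent.

### 3.4 Two Comparisons

Two simpler results help to interpret the lower bound. The first shows that dependence alone causes no harm. It follows from a local asymptotic normality argument of a familiar kind; see Tang et al. (2021) and Simas and Wallin (2026) for related infill theory.

**Proposition 3.3.** *Under the assumptions of Section 3.1, let $\nu_0=\nu$ and let $\xi$ be fixed at $(\beta_0,\kappa_0)$. If $k/n\to\alpha\in(0,1)$, then*
$$Q(n\mid k)\overset{d}{\to}Q_{\alpha^\delta}(z_1)\,Q_\alpha(z_2),$$
*where $z_1,z_2$ are independent standard normal variables.*

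Since $\alpha^\delta>\alpha$, the scale parameter behaves like an i.i.d. parameter under a more cautious schedule. This agrees with the informal argument of Barreto and Hooten (2025).

The second result shows that the difficulty comes from the sequence of partial posteriors, since annealing reaches the same final target quickly. Its proof is a standard cooling schedule argument (compare Štefankovič et al., 2009).

**Proposition 3.4.** *Under the assumptions of Section 3.1, suppose that the prior of $\xi$ gives mass at least $c\epsilon^C$ to every ball of radius $\epsilon\le1$ centered in its support. Almost surely, there are powers $0=t_0<\dots<t_J=1$, with $J=O(\log n)$, such that each distribution proportional to $[y_{1:n}\mid\theta]^{t_j}[\theta]$ has quality at least $q$ for the next.*

With perfect replenishment, annealing thus costs $O(n^p\log n)$. When $\nu_0\ne\nu$, this is asymptotically less than the cost of every $q$-schedule.

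## 4 Application

The simulations of Barreto and Hooten (2025) use uniform locations in the unit square, with $\sigma^2=4$, $\tau^2=0.05$, $\phi=0.05$, and $q=0.2$. The true and fitted smoothness are both $3/2$, so the drift described above is absent.

Suppose that we change the true smoothness to $\nu_0=1/2$ and use the exact likelihood. Then $\kappa_0=20$, $\rho_0=760\pi$, $\delta=2/5$, $\gamma=1/5$, and $\zeta=2/3$. Equation (4) gives
$$\mathcal I_n\approx2.24\,n^{2/3},\qquad \Lambda(n)\approx2.99\,n^{1/3},\qquad N_{0.2}(n)\approx2.36\,n^{1/3}.$$
With $\xi$ fixed, optimal replenishment times grow like $j^3$. At their largest sample size, $n=20480$, we have $N_{0.2}(n)\approx65$, whereas doubling from $n_1=10$ takes 11 steps. This number evaluates the leading asymptotic term and is not a finite-sample guarantee.

## 5 Discussion

Exponential replenishment tolerates misspecification in regular i.i.d. models, and it tolerates spatial dependence in the setting of Proposition 3.3. Theorem 3.2 shows that it can fail when the two occur together. No outliers are involved, since the errors are Gaussian. As the locations become denser, the data resolve higher frequencies of the field, and a model with the wrong smoothness needs a different scale to match each new band of frequencies.

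Several questions remain. When the range and regression coefficients are unknown, we prove the lower bound but no matching upper bound. Our results concern the exact likelihood and do not cover Vecchia approximations. We also do not treat $\nu_0\ge\nu+D/2$, an estimated smoothness, or spatially structured orderings of the data. Finally, our bounds do not exclude a sampler that extrapolates the drift and gives up representing the intermediate posteriors.

## Appendix A: Technical Proofs

Lemmas A.1 and A.2 approximate the likelihood and the kriging error. Lemma A.3 controls the likelihood of a block of observations. Lemmas A.4 and A.5 turn these estimates into statements about the posterior. The whitening in Lemma A.2 is standard in kernel regression (Caponnetto and De Vito, 2007; Jin et al., 2021), and Li et al. (2024) use complex resolvents for a related purpose.

### A.1 Conventions and Standard Tools

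Dividing the data by $\sqrt{v_0}$, we assume $v_0=1$, and we write $w=1/v\in[w_-,w_+]$. Fix $L\ge2$ and $U\ge1$, let $k\to\infty$, and put $m=k^\zeta$. The sample sizes $i$ and $n$ range over $[k,Lk]$, and $h=n-k$.

In Lemmas A.2 and A.3, $\eta$ is complex, with $|\operatorname{Re}\eta-\eta_k|\le U+1$ and $|\operatorname{Im}\eta|\le1$. Then $\lambda=1/(ie^\eta)$ satisfies
$$|\arg\lambda|\le1,\qquad |\lambda|^{-\delta}\asymp m,\qquad|\lambda|^{\gamma}\asymp m/k.\tag{5}$$
Constants and the bounds implicit in $O$ and $o$ are nonrandom and uniform in $i,n,\eta,\xi$. Primes denote derivatives in $\eta$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $k$. We write $X\prec Y$ if, for some $C$, $|X|\le Y\log^Ck$ w.o.p. We use three concentration results, often conditionally.

- **(C1)** A centered Gaussian polynomial $X$ of degree at most two satisfies $X\prec(\mathbb E|X|^2)^{1/2}$ (Janson, 1997, Theorem 6.7). If $Z$ is centered Gaussian with covariance $\Gamma$, the variance of $\langle Z,MZ\rangle$ is at most $2\|M\|^2\|\Gamma\|\operatorname{tr}\Gamma$.
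- **(C2)** Consider a martingale in a Hilbert space, started at zero, with increments bounded by $B$ and total conditional variance at most $\sigma^2$. Its norm exceeds $t$ with probability at most $2\exp\{-t^2/(2\sigma^2+2Bt/3)\}$ (Pinelis, 1994). Hence the norm is $\prec\sigma+B$.
- **(C3)** Let $\psi_j$ be i.i.d. in a Hilbert space, with $\|\psi_j\|^2\le B$, $\|\mathbb E\,\psi_j\otimes\psi_j\|\le\epsilon$, and $B/\epsilon\le k^C$. Then $\|\sum_{j\le i}(\psi_j\otimes\psi_j-\mathbb E\,\psi_j\otimes\psi_j)\|\prec\sqrt{iB\epsilon}+B$ (Minsker, 2017, Theorem 3.1 and Section 3.2).

Write $a=a_{\nu,\kappa}$ and $K_s=K_{\nu,\kappa}(\cdot,s)$, and let $\mathcal H$ be the reproducing kernel Hilbert space of this kernel on $\mathcal S$. We extend its inner product $\langle\cdot,\cdot\rangle$ bilinearly to complex functions, while norms keep their usual meaning. The integral operator $T$ of the kernel acts on both $L_2(\mathcal S)$ and $\mathcal H$, and $\langle Tu,\tilde u\rangle=\int u\tilde u$.

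The space $\mathcal H$ is the Sobolev space of order $\nu+D/2$, with norms equivalent uniformly in $\kappa$ (Wendland, 2005, Chapter 10). It satisfies the interpolation inequality
$$\|u\|_\infty^2\le Ct^{-\delta}\big(\|u\|_2^2+t\|u\|_{\mathcal H}^2\big),\qquad t>0.\tag{6}$$
On $\mathbb R^D$, this is the Cauchy–Schwarz inequality in the Fourier domain. It passes to $\mathcal S$ through an extension operator that is bounded in both norms (Stein, 1970, Chapter VI, and interpolation).

Put $f=g+x^\top(\beta_0-\beta)$, $\tilde y_j=f(s_j)+\varepsilon_j$, and $E_i=\sum_{j\le i}\varepsilon_j^2$. Define
$$A_i(\eta)=\log\det(\mathbf I_i+e^\eta\mathbf K_i),\qquad S_i(\eta)=\tilde y_{1:i}^\top(\mathbf I_i+e^\eta\mathbf K_i)^{-1}\tilde y_{1:i}-E_i,$$
and let $S_i^0$ be the value of $S_i$ when all errors are set to zero. The log ratio of the model density to the true density of $y_{1:i}$, given $g$ and the locations, is
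$$\ell_i(\theta)=\frac i2\log w-\frac{w-1}2E_i-\frac12A_i(\eta)-\frac w2S_i(\eta).\tag{7}$$
We will compare $A_i$ and $S_i$ with
$$\bar A_i=\frac{c_\delta}{\delta}(ie^\eta)^\delta,\qquad \bar S_i=\rho_0c_\gamma\, i\,(ie^\eta)^{-\gamma}-c_\delta(ie^\eta)^\delta .$$
The function $H_i=(\bar A_i+\bar S_i)/2$ is strictly convex on $\mathbb R$, and $H_i''$ increases with $i$. By (4), $H_i'(\eta_i)=0$ and $H_i''(\eta_i)=\mathcal I_i$.

### A.2 The Likelihood

The first lemma is a version, for two kernels, of the spectral asymptotics of Widom (1963). Put $R_\lambda=\lambda(T+\lambda)^{-1}$.

**Lemma A.1.** *Let $T_*$ be the integral operator of $K_{\nu_*,\kappa_*}$ on $L_2(\mathcal S)$, with $t=2\nu_*/(2\nu+D)\in(0,1)$. As $\lambda\to0$ with $|\arg\lambda|\le1$, uniformly for $\kappa,\kappa_*$ in compact subsets of $(0,\infty)$,*
$$\operatorname{tr}(T_*R_\lambda)\sim c_t\lambda^t,\qquad \operatorname{tr}(T_*R_\lambda^2)\sim(1-t)c_t\lambda^t .$$

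*Proof.* We prove the first relation on the half-plane $\operatorname{Re}\lambda>0$, where $\|R_\lambda\|\le1$. The second then follows from $R_\lambda^2=R_\lambda-\lambda\partial_\lambda R_\lambda$ and Cauchy's estimates.

Let $u_\omega(s)=e^{\mathrm i\omega^\top s}$ and $\varrho(\omega)=\int_{\mathcal S}\bar u_\omega R_\lambda u_\omega$. Then
$$\operatorname{tr}(T_*R_\lambda)=(2\pi)^{-D}\int a_{\nu_*,\kappa_*}(\omega)\,\varrho(\omega)\,d\omega .$$
Multiplying $u_\omega$ by a smooth cutoff equal to one on $\mathcal S$ shows that $\|u_\omega\|_{\mathcal H}^2\le C/a(\omega)$. Hence $|\varrho(\omega)|\le C\min\{1,|\lambda|/a(\omega)\}$.

Next, take a smooth function $\chi$ supported inside $\mathcal S$. By Plancherel's identity, as $|\omega|\to\infty$,
$$\|\{T-a(\omega)\}(\chi u_\omega)\|_2^2\le C\int|a(\omega+\omega_1)-a(\omega)|^2\,|\hat\chi(\omega_1)|^2\,d\omega_1=o\{a(\omega)^2\}.$$
The last step holds because $a(\omega+\omega_1)/a(\omega)$ tends to one and is at most $C(1+|\omega_1|)^{2\nu+D}$. Apply the identity
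$$R_\lambda-\frac{\lambda}{a(\omega)+\lambda}=\frac{R_\lambda\{a(\omega)-T\}}{a(\omega)+\lambda}$$
to $\chi u_\omega$, and then let $\chi\to1$ in $L_2(\mathcal S)$. This gives $\varrho(\omega)-\lambda/\{a(\omega)+\lambda\}\to0$ as $|\omega|\to\infty$, uniformly in $\lambda$ and $\kappa$.

The region $|\omega|\le1$ contributes $O(|\lambda|)$ to the trace. On the remaining region, substitute $\omega=|\lambda|^{-1/(2\nu+D)}\omega_1$ and divide by $|\lambda|^t$. The integrand is then dominated by the integrable function $C|\omega_1|^{-2\nu_*-D}\min(1,|\omega_1|^{2\nu+D})$. Dominated convergence, along subsequences on which $\arg\lambda$ converges, gives
$$\operatorname{tr}(T_*R_\lambda)\sim(2\pi)^{-D}\int\frac{\lambda\,|\omega|^{-2\nu_*-D}}{|\omega|^{-2\nu-D}+\lambda}\,d\omega=c_t\lambda^t .$$
For positive $\lambda$, the equality follows from polar coordinates and $\int_0^\infty u^{-t}(1+u)^{-1}du=\pi/\sin\pi t$. It extends to the half-plane by analyticity. ∎

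Taking $T_*=T$, so that $t=1-\delta$, we obtain
$$\operatorname{tr}\{T(T+\lambda)^{-1}\}\sim c_\delta\lambda^{-\delta},\qquad \operatorname{tr}\{T^2(T+\lambda)^{-2}\}\sim(1-\delta)c_\delta\lambda^{-\delta}.\tag{8}$$

Let $\hat T=i^{-1}\sum_{j\le i}K_{s_j}\otimes K_{s_j}$. The kriging predictor, its error, and the kriging variance in units of $v$ are
$$\hat f_i=(\hat T+\lambda)^{-1}\frac1i\sum_{j\le i}\tilde y_jK_{s_j},\qquad e_i=f-\hat f_i,\qquad V_i(s)=\frac1i\langle K_s,(\hat T+\lambda)^{-1}K_s\rangle .$$
Below, $\partial_i$ denotes differentiation in the sample size with $\eta$ held fixed.

**Lemma A.2.** *For each $i,\eta,\xi$, we have $\|e_i\|_\infty\prec1$, and the following hold w.o.p.*

*(a) $\|V_i\|_\infty=O(m/k)$ and $\|e_i\|_2^2=O(m/k)$.*

*(b) $\int V_i=\partial_i\bar A_i+o(m/k)$ and $\int(e_i^2-V_i)=\partial_i\bar S_i+o(m/k)$.*

*(c) $A_i'=\bar A_i'+o(m)$, $S_i=\bar S_i+o(m)$, and $S_i^0=\rho_0c_\gamma i\lambda^\gamma+o(m)$. For real $\eta$, also $A_i=O(m)$.*

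*Proof.* **Step 1: the locations.** On $\mathcal H$, put $W=(T+|\lambda|)^{-1/2}$ and $\psi_s=WK_s$. Then $\|W\|\le|\lambda|^{-1/2}$ and $\|Wu\|_2\le\|u\|_{\mathcal H}$. By (5) and (6), $\|\psi_s\|_{\mathcal H}^2\le Cm$. Define
$$\Sigma=WTW,\qquad\hat\Sigma=W\hat TW,\qquad G=(\Sigma+\lambda W^2)^{-1},\qquad\hat G=(\hat\Sigma+\lambda W^2)^{-1}.$$
We have $\|\Sigma\|\le1$ and $\|G\|\le\sqrt2$, and both $\Sigma$ and $\hat\Sigma$ have trace $O(m)$. By (C3) and the resolvent identity,
$$\|\hat\Sigma-\Sigma\|+\|\hat G-G\|\prec\sqrt{m/k}.$$
For nonrandom $M$ with $\|M\|\le C$, (C2) gives $\operatorname{tr}\{M(\hat\Sigma-\Sigma)\}\prec m/\sqrt k$.

Now $V_i(s)=i^{-1}\langle\psi_s,\hat G\psi_s\rangle$, $\int V_i=i^{-1}\operatorname{tr}(\hat G\Sigma)$, and $A_i'=\operatorname{tr}(\hat G\hat\Sigma)$. Since $G\Sigma=T(T+\lambda)^{-1}$, the claims about $V_i$ and $A_i'$ follow from (8). For real $\eta$,
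$$A_i\le\log\det\{I+(T+\hat T)/\lambda\}\le\int_\lambda^\infty\operatorname{tr}\{T(T+t)^{-1}\}\frac{dt}t+\operatorname{tr}\hat\Sigma=O(m),$$
because (6) bounds the trace in the integral by $Ct^{-\delta}$.

**Step 2: the field.** Put $r=R_\lambda f$, $f_\lambda=f-r$, and $\vartheta=\min(1,\gamma+\delta)$, which exceeds both $\gamma$ and $\delta$. The true spectral density $a_0=a_{\nu_0,\kappa_0}$ satisfies $a_0\asymp a^{\gamma+\delta}$. Therefore
$$a_0\le C|\lambda|^{\vartheta-1}a+a^{\rm hi},\qquad a^{\rm hi}:=a_0\mathbf 1\{a<|\lambda|\}\le C|\lambda|^{\gamma+\delta}\le C/k.\tag{9}$$
Consequently, the covariance operator of $g$ on $L_2(\mathcal S)$ is at most $C|\lambda|^{\vartheta-1}(T+|\lambda|)$. The Gaussian vector $R_{|\lambda|}^{1/2}g$ thus has a covariance of norm $O(|\lambda|^\vartheta)$. By Lemma A.1, this covariance has trace $O(|\lambda|^\gamma)$.

Replacing $g$ by $f$ adds to this vector a term of squared norm $O(|\lambda|)=o(m/k)$, because the covariates belong to $\mathcal H$. Also, $\|R_\lambda^jR_{|\lambda|}^{-1}\|\le\sqrt2$ for $j=1,2$. Thus (C1), (5), and Lemma A.1 give, w.o.p.,
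$$\int fr=\rho_0c_\gamma\lambda^\gamma+o(m/k),\qquad \int r^2=(1-\gamma)\rho_0c_\gamma\lambda^\gamma+o(m/k),\qquad\|r\|_2^2=O(m/k).\tag{10}$$

**Step 3: uniform bounds.** Fix $s$ and condition on locations for which Step 1 holds. We have $r(s)=\int f\,d\mu_1$ and $e_i(s)=\int f\,d\mu_2-\sum_j\varpi_j\varepsilon_j$, where
$$\mu_1=\delta_s-(WG\psi_s)(\tilde s)\,d\tilde s,\qquad \mu_2=\delta_s-\sum_{j\le i}\varpi_j\delta_{s_j},\qquad \varpi_j=i^{-1}\langle\psi_s,\hat G\psi_{s_j}\rangle ,$$
and $\delta_s$ is a point mass. Step 1 gives $\|WG\psi_s\|_2^2=O(m)$ and $\sum_j|\varpi_j|^2=O(m/k)$.

The functionals $\mu_1$ and $\mu_2$ are represented in $\mathcal H$ by $\lambda WG\psi_s$ and $\lambda W\hat G\psi_s$, which have squared norms $O(|\lambda|m)$. Hence the covariates contribute $O(1)$ to each integral. For the same reason, the first term of (9) contributes $O(|\lambda|^\vartheta m)=O(1)$ to each variance.

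The kernel with spectral density $a^{\rm hi}$ is bounded, and its integral operator has norm $O(1/k)$. By (C3), its matrix at $s_1,\dots,s_i$ has norm $\prec1$. The second term of (9) therefore contributes $\prec1$ to each variance. It follows that $r(s)\prec1$ and $e_i(s)\prec1$.

A suitable Hölder norm of $g$ has Gaussian tails, and $\mathcal H$ embeds in a Hölder space. The $\mathcal H$-norms of $f_\lambda$ and $\hat f_i$ are at most $k^C$ w.o.p. A union bound over a grid of polynomial size now gives $\|r\|_\infty+\|e_i\|_\infty\prec1$.

**Step 4: the errors.** Since $\lambda f_\lambda=Tr$, we have $\hat f_i=f_\lambda+W\hat GZ$, where $Z=Z_1+Z_2$ and
$$Z_1=\frac1i\sum_{j\le i}r(s_j)\psi_{s_j}-\int r(s)\psi_s\,ds,\qquad Z_2=\frac1i\sum_{j\le i}\varepsilon_j\psi_{s_j}.$$
Applying (C2) given $g$, with (10) and Step 3, yields $\|Z_1\|_{\mathcal H}\prec m/k$. Given $g$ and the locations, $Z_2$ is Gaussian with covariance $\hat\Sigma/i$. By (C1) and Step 1, each nonrandom $M$ with $\|M\|\le C$ satisfies, w.o.p.,
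$$\langle Z_2,MZ_2\rangle=i^{-1}\operatorname{tr}(M\Sigma)+o(m/k).\tag{11}$$

In particular, $\|Z_2\|_{\mathcal H}^2=O(m/k)$, so $\|e_i-r+WGZ_2\|_2\prec m/k$. This completes (a). By (C1), $\int r\,WGZ_2\prec\sqrt m/k$. Using (11) with $M=G\Sigma G$, together with (8) and (10), we get
$$\int e_i^2=(1-\gamma)\rho_0c_\gamma\lambda^\gamma+(1-\delta)c_\delta\lambda^{-\delta}/i+o(m/k).$$
This completes (b).

Finally, $S_i+E_i$ is the stationary value of $u\mapsto\sum_j\{\tilde y_j-u(s_j)\}^2+i\lambda\langle u,u\rangle$, attained at $\hat f_i$. Completing the square around $f_\lambda$ and using $\lambda\langle f_\lambda,f_\lambda\rangle=\int rf_\lambda$ gives
$$S_i=i\int fr+\Big\{\sum_jr(s_j)^2-i\int r^2\Big\}+2\sum_jr(s_j)\varepsilon_j-i\langle Z,\hat GZ\rangle .$$
The two middle terms are $\prec\sqrt m$ by (C2) and (C1). By (8) and (11), $i\langle Z,\hat GZ\rangle=c_\delta\lambda^{-\delta}+o(m)$. If the errors are set to zero, this last quantity is $o(m)$. With (10), this completes (c). ∎

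An error of $o(m)$ is too large for our purposes, because one replenishment step changes the score in $\eta$ only by order $\sqrt m$. The next lemma obtains a smaller error for increments by summing one-step predictions.

**Lemma A.3.** *Almost surely, for all large $k$ and simultaneously for all $i,n,\eta,\xi$, the estimates of Lemma A.2(c) hold, and*
$$A_n-A_k=\bar A_n-\bar A_k+o(hm/k+\sqrt m),\qquad S_n-S_k=\bar S_n-\bar S_k+o(hm/k+\sqrt m).$$
*For real $\eta$ with $|\eta-\eta_k|\le U$, the expansions may be differentiated twice with errors of the same order.*

*Proof.* Write $V=V_i(s_{i+1})$, $e=e_i(s_{i+1})$, and $\varepsilon=\varepsilon_{i+1}$. Gaussian conditioning gives
$$A_{i+1}-A_i=\log(1+V),\qquad S_{i+1}-S_i=\frac{e^2+2e\varepsilon-V\varepsilon^2}{1+V}.$$
These identities extend analytically to complex $\eta$, since $\operatorname{Re}V\ge0$.

Condition on $g$ and the first $i$ locations and errors. Multiply each increment by the indicator that $|\varepsilon|\le\log k$ and that the bounds of Lemma A.2 hold at $i$. With overwhelming probability, this changes none of the increments. The modified increments are bounded by $\log^Ck$, and their conditional variances are at most $(m/k)\log^Ck$. When the bounds of Lemma A.2 hold, their conditional means are $\partial_i\bar A_i+o(m/k)$ and $\partial_i\bar S_i+o(m/k)$.

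Sum over $k\le i<n$. The means give the stated main terms with error $o(hm/k)$. By (C2), the martingale parts are
$$\prec1+\sqrt{hm/k}\le Cm^{-1/4}(hm/k+\sqrt m).$$
This proves the increment estimates w.o.p. for each $(n,\eta,\xi)$.

We have $\|(\mathbf I_i+e^\eta\mathbf K_i)^{-1}\|\le1$ and $|e^\eta|\le k^C$. Hence, w.o.p., the functions $A_i$, $A_i'$, $S_i$, and $S_i^0$ are $k^C$-Lipschitz in $(\eta,\xi)$. A union bound over a grid of polynomial size makes the estimates simultaneous, and the Borel–Cantelli lemma makes them almost sure. Cauchy's estimates give the last assertion. ∎

### A.3 The Posterior

From now on $\eta$ is real. For fixed $\xi$ and $t\in[0,2]$, put
$$\Delta=\ell_n-\ell_k,\qquad\ell^t=\ell_k+t\Delta,\qquad F(t)=\log\int e^{\ell^t}d\Pi_\xi .$$
The quality $Q_\xi(n\mid k)$ between the posteriors conditional on $\xi$ satisfies
$$-\log Q_\xi(n\mid k)=F(2)-2F(1)+F(0).\tag{12}$$
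The assumptions on $\Pi_\xi$ imply that its density is at least $e^{-C(1+|\eta|)}$. Define the box
$$\mathcal B=\{(\eta,w):|\eta-\eta_k|\le U,\ |w-1|\le(m/k)^{1/4}\}.$$

**Lemma A.4.** *If $U$ is large enough, then almost surely, for all large $k$ and all $n,\xi,t$,*
$$\int_{\mathcal B^c}e^{\ell^t}d\Pi_\xi\le e^{-m}\int_{\mathcal B}e^{\ell^t}d\Pi_\xi .$$

*Proof.* Let $u_j(\eta)$ be the eigenvalues of $e^\eta\mathbf K_i$. Put $x_j=w/(1+u_j)$ and $\Phi(x)=x-1-\log x$. Given $g$ and the locations, the mean of $-\ell_i$ is the Kullback–Leibler divergence
$$\mathrm{KL}_i(\theta)=\frac12\sum_{j\le i}\Phi(x_j)+\frac w2S_i^0(\eta),$$
which is nondecreasing in $i$. Since $x_j\le w_+$, the conditional variance of $\ell_i$ is at most $\frac12\sum_j(x_j-1)^2+w^2S_i^0\le C\,\mathrm{KL}_i$. By (C1),
$$\ell_i+\mathrm{KL}_i\prec1+\sqrt{\mathrm{KL}_i}.$$

With overwhelming probability, both $\ell_i$ and $\mathrm{KL}_i$ are $k^C$-Lipschitz in $\theta$ over all real $\eta$. For the derivative in $\kappa$, this uses $|\partial_\kappa a|\le Ca$. A grid argument and the Borel–Cantelli lemma therefore give $|\ell_i+\mathrm{KL}_i|\le\mathrm{KL}_i/6+o(m)$, simultaneously for $|\eta|\le k^2$.

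Put $\mathrm{KL}^t=(1-t)\mathrm{KL}_k+t\,\mathrm{KL}_n$. Monotonicity gives $\mathrm{KL}_k\le\mathrm{KL}^t\le2\mathrm{KL}_n$ and $t\,\mathrm{KL}_n\le2\mathrm{KL}^t$. Hence $|\ell^t+\mathrm{KL}^t|\le\mathrm{KL}^t/2+o(m)$, and
$$-3\,\mathrm{KL}_n-o(m)\le\ell^t\le-\tfrac12\mathrm{KL}_k+o(m),\qquad|\eta|\le k^2.\tag{13}$$

On the set where $|\eta-\eta_k|\le1$ and $|w-1|\le1/k$, we have $2\mathrm{KL}_n\le n\Phi(w)+A_n+wS_n^0=O(m)$. This set has prior mass at least $k^{-C}$. The integral over $\mathcal B$ is therefore at least $e^{-C_1m}$, where $C_1$ does not depend on $U$.

We next bound $\mathrm{KL}_k$ from below on three regions that cover $\mathcal B^c$. The constants in these lower bounds do not depend on $U$.

1. Suppose that $\eta<\eta_k-U$. Since $S_k^0$ is decreasing, Lemma A.2(c) gives $\mathrm{KL}_k\ge cme^{\gamma U}$.

2. Suppose that $\eta>\eta_k+U$. Choose $M$ with $M^{\delta-1}=1/4$, and take $U\ge\log M$. For $u\ge0$,
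$$\mathbf 1\{u>1/M\}\ge\frac u{1+u}-\frac2M\,\frac{Mu}{1+Mu}.$$
The number of indices with $u_j(\eta_k)>1/M$ is thus at least $A_k'(\eta_k)-(2/M)A_k'(\eta_k+\log M)\ge cm$. Each such index has $\Phi(x_j)\ge U-C$, so $\mathrm{KL}_k\ge cm(U-C)$.

3. Suppose that $|\eta-\eta_k|\le U$ and $|w-1|>(m/k)^{1/4}$. The average of the $x_j$ is $w(1-A_k'/k)=w+O(m/k)$. By Jensen's inequality, $\mathrm{KL}_k\ge c\sqrt{mk}$.

For large $U$, (13) now gives $\ell^t\le-(C_1+2)m$ on $\mathcal B^c\cap\{|\eta|\le k^2\}$.

Finally, each one-step log ratio is at most $(\log w_++\varepsilon_j^2)/2$, so $\ell^t\le Ck$ everywhere. The region $|\eta|>k^2$ has prior mass $O(e^{-ck^2})$, and its contribution is negligible. ∎

Fix such a $U$. By (7) and Lemma A.3, on $\mathcal B$ we have $\partial_\eta\ell_i=-H_i'+o(m)$ and $\partial_\eta\partial_w\ell_i=O(m)=o(\sqrt{mk})$. In the coordinates $(\sqrt{\mathcal I_k}\,\eta,\sqrt{k/2}\,w)$, the Hessian on $\mathcal B$ satisfies
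$$-\nabla^2\ell_i=\operatorname{diag}\{H_i''(\eta)/\mathcal I_k,\ i/k\}+o(1).\tag{14}$$
Thus $\ell^t$ is strongly concave on $\mathcal B$ in these coordinates, uniformly for $t\in[0,2]$.

By (C1), $E_k-k\prec\sqrt k$ and $E_n-E_k-h\prec\sqrt h$. The signs of the partial derivatives then show that the maximizer $\hat\theta_k=(\hat\eta_k,\hat w_k)$ of $\ell_k$ on $\mathcal B$ is interior, and that
$$\hat\eta_k=\eta_k+o(1),\qquad \frac1{\hat w_k}=\frac{E_k+S_k(\hat\eta_k)}k=1+O\Big(\frac mk+\frac{\log^Ck}{\sqrt k}\Big).\tag{15}$$
This maximizer depends on $\xi$. Define
$$z=\big(\sqrt{\mathcal I_k}(\eta-\hat\eta_k),\ \sqrt{k/2}\,(w-\hat w_k)\big),\qquad \mu_{k,n}=-\frac{H_n'(\eta_k)}{\sqrt{\mathcal I_k}}=\frac{\sqrt{\mathcal I_k}}{\gamma+\delta}\Big\{\Big(\frac nk\Big)^{1-\gamma}-\Big(\frac nk\Big)^\delta\Big\}.$$
If $\nu_0\ne\nu$, then $1-\gamma\ne\delta$, and so
$$|\mu_{k,n}|\asymp h\sqrt m/k\asymp\Lambda(n)-\Lambda(k).\tag{16}$$
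If also $h/k\to0$, then
$$\mu_{k,n}\sim b\sqrt{\mathcal I_k}\,h/k\sim\operatorname{sign}(b)\{\Lambda(n)-\Lambda(k)\}.\tag{17}$$

**Lemma A.5.** *Let $\nu_0\ne\nu$. The following hold almost surely.*

*(a) Consider any sequence of $(k,n,\xi,t)$ with $k\to\infty$ and $t\mu_{k,n}\to\mu\in\mathbb R$. Under the distribution proportional to $e^{\ell^t}d\Pi_\xi$, the law of $z$ converges in total variation to $\mathrm{Normal}_2((\mu,0),\mathbf I_2)$. Moreover,*
$$F(t)-F(0)-t\Delta(\hat\theta_k)\to\mu^2/2 .$$

*(b) For every $\epsilon>0$ there is $c>0$ such that, for all large $k$ and all $\xi$, the posterior probability of $|\eta-\eta_k|>\epsilon$ given $y_{1:k}$ and $\xi$ is at most $e^{-cm}$.*

*Proof.* By (16), $th=O(k/\sqrt m)$. Lemma A.3 and (15), together with $H_n''-H_k''=O(hm/k)$, give
$$\partial_\eta\Delta(\hat\theta_k)=-H_n'(\eta_k)+o(hm/k+\sqrt m),$$
$$2\,\partial_w\Delta(\hat\theta_k)=h/\hat w_k-(E_n-E_k)-(S_n-S_k)=O\big(hm/k+\sqrt m+\sqrt h\log^Ck\big).$$
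After multiplication by $t$, the second expression is $o(\sqrt k)$. Hence the gradient of $t\Delta$ at $z=0$ tends to $(\mu,0)$. By (14), the Hessian of $t\Delta$ is $O(th/k)+o(1)=o(1)$ throughout $\mathcal B$.

Taylor's theorem, (14), and (15) now give
$$\ell^t-\ell^t(\hat\theta_k)\to\mu z_1-|z|^2/2$$
for every $z$. They also give the upper bound $C|z|-c|z|^2$ on $\mathcal B$. The log prior density differs from its value at $z=0$ by $o(1)|z|$, and the images of $\mathcal B$ exhaust $\mathbb R^2$. Dominated convergence and Lemma A.4 prove (a). The same upper bound with $t=0$, combined with (15) and Lemma A.4, proves (b). ∎

### A.4 Proofs of the Main Results

*Proof of Theorem 3.1.* Apply (1) to $\mathcal E=\{|\eta-\eta_n|\le\epsilon\}$, with $\epsilon=|b|\log(1/\alpha)/3$. For $n\ge k/\alpha$, this set is contained in $\{|\eta-\eta_k|>\epsilon\}$. Lemma A.5(b), applied at both sample sizes, proves (iii). It also proves the same bound for $Q_\xi(n\mid k)$, uniformly in $\xi$.

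We next show that
$$\sup_\xi\ \sup_{n\ge k}\Big|Q_\xi(n\mid k)-\exp\big\{-(\Lambda(n)-\Lambda(k))^2\big\}\Big|\to0.\tag{18}$$
For $n\ge2k$, both terms tend to zero uniformly. It therefore suffices to consider sequences $(k,n,\xi)$ with $n\le2k$ along which $\mu_{k,n}$ converges in $[-\infty,\infty]$.

If the limit $\mu$ is finite, apply Lemma A.5(a) with $t=1$ and $t=2$. By (12), $-\log Q_\xi(n\mid k)\to2\mu^2-\mu^2=\mu^2$. By (16) and (17), $\Lambda(n)-\Lambda(k)\to|\mu|$, as required.

If the limit is infinite, then $\Lambda(n)-\Lambda(k)\to\infty$ by (16). Since $F$ is convex, $F(2t)-2F(t)+F(0)$ is nondecreasing on $(0,1]$. Take $t=\mu/|\mu_{k,n}|$ for an arbitrary $\mu>0$. Lemma A.5(a) gives $\liminf\{-\log Q_\xi(n\mid k)\}\ge\mu^2$. Hence $Q_\xi(n\mid k)\to0$. This proves (18), and with it (ii).

Let $P_k$ be the marginal posterior of $\xi$ given $y_{1:k}$. Then
$$\frac1{Q(n\mid k)}=\int\Big(\frac{dP_n}{dP_k}\Big)^2\frac{dP_k(\xi)}{Q_\xi(n\mid k)}\ge\frac1{\sup_\xi Q_\xi(n\mid k)},$$
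so (i) follows from (18). ∎

*Proof of Theorem 3.2.* Fix $\epsilon>0$, and note that $N_q(k+1)-N_q(k)\to0$. By Theorem 3.1(i), there is $k_0$ such that every step of a $q$-schedule with $n_j\ge k_0$ satisfies
$$N_q(n_{j+1})-N_q(n_j)\le1+\epsilon .$$
For each fixed $k$, we have $Q(n\mid k)\to0$ as $n\to\infty$. This follows from (1), Lemma A.5(b), and $|\eta_n|\to\infty$. Hence there is $k_1\ge n_1$, independent of the schedule, such that every step starting below $k_0$ ends below $k_1$. Summing over the other steps gives
$$(1+\epsilon)J\ge N_q(n)-N_q(k_1),\qquad(1+\epsilon)\sum_jn_j^p\ge\int_{k_1}^nt^p\,dN_q(t).$$
Since $N_q(t)$ is a multiple of $t^{\zeta/2}$, this proves (i).

If $\xi$ is fixed, Theorem 3.1(ii) shows that the steps of the threshold schedule satisfy $N_q(n_{j+1})-N_q(n_j)\to1$, apart from the truncated last step. In particular, $n_{j+1}/n_j\to1$. The length of the schedule is thus asymptotic to $N_q(n)$, and its cost is asymptotic to $\int_0^nt^p\,dN_q(t)$. The claim about deterministic times follows directly from Theorem 3.1(ii). This proves (ii).

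For (iii), let $k_j=\lceil\Lambda^{-1}(3j)\rceil$. Lemma A.5(a) describes the conditional posterior at $k_{j+1}$ in two ways: with $(k,n,t)=(k_j,k_{j+1},1)$, and with $(k,t)=(k_{j+1},0)$. Comparing the two descriptions gives
$$\sqrt{\mathcal I_{k_j}}\,\{\hat\eta_{k_{j+1}}(\xi)-\hat\eta_{k_j}(\xi)\}\to3\operatorname{sign}(b),$$
uniformly in $\xi$. Therefore the sets
$$\mathcal E_j=\big\{\theta:\sqrt{\mathcal I_{k_j}}\,|\eta-\hat\eta_{k_j}(\xi)|\le1\big\}$$
are pairwise disjoint for large $j$. The posterior probability of $\mathcal E_j$ at sample size $k_j$ eventually exceeds $0.68$.

By (1), a proposal of quality at least $q$ for that posterior gives $\mathcal E_j$ mass at least $0.46q$. Each proposal can thus serve at most $1/(0.46q)$ of these indices. There are $\Lambda(n)/3-O(1)$ such indices with $k_j\le n$, and $0.46/3>1/7$. ∎

*Proof of Proposition 3.3.* Here $\gamma=1-\delta$, $\zeta=\delta$, and $\eta_k=\log\rho_0$. Take $L>1/\alpha$, put $d_1=\alpha^\delta$ and $d_2=\alpha$, and use the coordinates $(\sqrt{\mathcal I_n}(\eta-\log\rho_0),\sqrt{n/2}\,(w-1))$. Let $Y$ and $\tilde Y$ be the gradients of $\ell_k$ and $\Delta$ at the origin.

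Given the locations, the model at the origin is the true law of the data. Thus $Y$ and $\tilde Y$ are centered, and they are uncorrelated because the score is a martingale. At the true parameter, the Fisher information of $y_{1:i}$ for $(\eta,w)$ is
$$\frac12\begin{pmatrix}A_i'-A_i''&-A_i'\\-A_i'&i\end{pmatrix}.$$
By Lemma A.3, the covariances of $Y$ and $\tilde Y$ tend to $\operatorname{diag}(d_j)$ and $\operatorname{diag}(1-d_j)$. Their entries are quadratic forms in one standard normal vector, with matrices of operator norm $O(m^{-1/2})$. Diagonalizing each linear combination and applying Lyapunov's theorem shows that they are jointly asymptotically normal.

By (14), Lemma A.4, and dominated convergence, $F(t)$ equals an affine function of $t$ plus
$$\sum_{j=1}^2\Big[\frac{(Y_j+t\tilde Y_j)^2}{2\{d_j+t(1-d_j)\}}-\frac12\log\{d_j+t(1-d_j)\}\Big]+o_P(1).$$
Substitution in (12) gives
$$-\log Q(n\mid k)=\sum_{j=1}^2\Big[\frac{\{(1-d_j)Y_j-d_j\tilde Y_j\}^2}{d_j(2-d_j)}-\frac12\log\{d_j(2-d_j)\}\Big]+o_P(1).$$
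The variables $(1-d_j)Y_j-d_j\tilde Y_j$ are asymptotically independent and normal, with variances $d_j(1-d_j)$. This is the stated limit. ∎

*Proof of Proposition 3.4.* Take $k=n$. The pointwise bounds in the proof of Lemma A.4 show that the maximum of $\ell_n$ over $|\eta|\le n^2$ is attained in $\mathcal B$. For $\eta<-n^2$, $\ell_n$ is within $o(1)$ of its value at $\eta=-n^2$. For $\eta>n^2$, we have $\ell_n\le Cn-A_n/2\le Cn-n^2/2$. Hence the maximum $\ell^*$ of $\ell_n$ over the support of the prior $\Pi$ is attained at a point with $|\eta|=O(\log n)$.

Define $F_*(t)=\log\int e^{t(\ell_n-\ell^*)}d\Pi$. This function is continuous and nonincreasing on $[0,\infty)$, with $F_*(0)=0$. Since $\ell_n$ is $n^C$-Lipschitz, it exceeds $\ell^*-1$ on a ball whose prior mass is at least an inverse power of $n$. Therefore $-F_*(1)=O(\log n)$.

For $t<\tilde t$, the quality $Q$ between the distributions with these powers satisfies
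$$-\log Q=F_*(2\tilde t-t)-2F_*(\tilde t)+F_*(t)\le F_*(t)-F_*(\tilde t).$$
Choose successive powers so that $F_*$ decreases by $\log(1/q)$ at each step, stopping at one. The number of steps is at most $1-F_*(1)/\log(1/q)=O(\log n)$. ∎
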